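# Conditional PAC-Bayes, Conditional Mutual Information and Tracing: Tight lower bounds for efficient learners and for partial VC classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grünwald, Steinke and Zakynthinou (2021) give every class of VC dimension $d$ a learner whose KL divergence from an almost exchangeable prior is $O(d\log n)$ on every supersample. This yields fast rates of order $(d\log n)/n$. We ask whether the logarithm can be dropped and whether the learner can be efficient.

Assuming one-way functions, we construct a class of VC dimension $d$ that can be learned in polynomial time at the optimal rate $O(d/n)$. Yet every polynomial-time learner with risk $\varepsilon$, proper or not, has conditional mutual information (CMI) $\Omega(d\log(1/\varepsilon))$ on some realizable distribution. Hence no prior certifies a rate better than $(d/n)\log(n/d)$ for an efficient learner. The guarantee on every supersample fails outright: consistent polynomial-time learners need divergence $\Omega(d\log^2(n/d))$.

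For partial concept classes of VC dimension $d$, both lower bounds hold unconditionally and for all learners. Boosting matches both up to constant factors.

## 1 Extended Introduction

We recall what conditional PAC-Bayesian bounds give for VC classes, ask two questions about improving them, and state the answers informally. Earlier work is discussed in Section 1.1. Section 2 builds the hard instance, and Section 3 derives the lower bounds from one lemma, which is proved in Appendix B.

**Setting.** We consider binary classification with the 0/1 loss on a countable instance space $\mathcal X$. A *concept* is a $\{0,1\}$-valued function on a subset of $\mathcal X$. A class of concepts is called *partial*, or *total* if all its concepts are defined everywhere. Its VC dimension is the largest size of a set on which its concepts produce all labellings.

A collection of examples is *realizable* if some concept is defined and correct on all of them. A distribution $\mathcal D$ is realizable if every finite subset of its support is.

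A *learner* $A$ maps a sample $z$ of size $n$ to a distribution $A|z$ over classifiers $g:\mathcal X\to\{0,1\}$. These need not belong to the class. Classifiers are functions, so two programs with the same predictions count as the same output.

We write $L(A|Z;\mathcal D)$ and $L(A|Z;Z)$ for the true and empirical error, averaged over $g$. The learner *has risk at most $\varepsilon$* if $\mathbb E\,L(A|Z;\mathcal D)\le\varepsilon$ for every realizable $\mathcal D$, where $Z\sim\mathcal D^n$. It is *consistent* if its empirical error is zero on every realizable sample.

**Conditional Bounds for VC Classes.** Pair a training sample $\tilde Z_{\mathbf 0}$ with an independent ghost sample $\tilde Z_{\mathbf 1}$. An *almost exchangeable* prior $\pi|\langle\tilde Z_{\mathbf 0},\tilde Z_{\mathbf 1}\rangle$ may depend on the $n$ unordered pairs (Audibert, 2004). There are two natural complexities:

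$$
\mathsf{CMI}_{\mathcal D}(A)=\inf_\pi\ \mathbb E\,\mathsf{KL}\big(A|\tilde Z_{\mathbf 0}\,\big\|\,\pi|\langle\tilde Z_{\mathbf 0},\tilde Z_{\mathbf 1}\rangle\big),
\qquad
\kappa(A)=\inf_\pi\sup_{\tilde z\ \text{realizable}}\mathsf{KL}\big(A|\tilde z_{\mathbf 0}\,\big\|\,\pi|\langle\tilde z_{\mathbf 0},\tilde z_{\mathbf 1}\rangle\big).
$$

The first is the CMI of Steinke and Zakynthinou (2020a). The second bounds the KL term whatever the ghost sample is, so it gives a guarantee that can be evaluated without seeing that sample.

A realizable distribution satisfies the Bernstein condition with exponent 1, even for the model of all classifiers. The results of Grünwald, Steinke and Zakynthinou (2021), henceforth GSZ, then bound the expected risk by a constant multiple of

$$
\mathsf{Cert}_{\mathcal D}(A)=\mathbb E\,L(A|Z;Z)+\frac{\mathsf{CMI}_{\mathcal D}(A)}{n}. \tag{1}
$$

No choice of prior makes their bound smaller than (1). Their Theorem 2 provides, for every total class of VC dimension $d$, an empirical risk minimizer with $\kappa(A)=O(d\log n)$.

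**Two Questions about the Bounds.** First, the optimal realizable rate is $d/n$, while the argument above gives $(d\log n)/n$. Can another learner remove the logarithm? Steinke and Zakynthinou (2020b) conjectured that CMI of order $d$ is attainable. For improper learners, Hanneke and Wang (2026) record this as open.

Second, the GSZ learner searches a well-ordering of the class. Suppose that the class can be learned in polynomial time at the optimal rate. Can a polynomial-time learner then attain $\kappa(A)=O(d\log n)$?

**Answering Both Questions at Once.** For efficient learners, both answers are negative if one-way functions exist. The table gives the complexity of the best consistent learner on the worst class of VC dimension $d$, for $n/d$ above an absolute constant.

| Classes and learners | $\sup_{\mathcal D}\mathsf{CMI}_{\mathcal D}$ | $\kappa$ |
|---|---|---|
| Total classes, all learners (known) | $O(d\log n)$ | $O(d\log n)$ |
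| Total classes efficiently learnable at rate $O(d/n)$, efficient learners | $\Theta(d\log\frac nd)$ | $\Theta(d\log^2\frac nd)$ |
| Partial classes, all learners | $\Theta(d\log\frac nd)$ | $\Theta(d\log^2\frac nd)$ |

Only the lower bounds in the middle row use a computational assumption. The CMI lower bound does not need consistency: risk $\varepsilon$ costs $\Omega(d\log(1/\varepsilon))$ at every sample size. In the last two rows, therefore, a learner with bounded CMI cannot even have vanishing risk on the hard class.

### 1.1 Related Work; Other Limitations of Information Bounds

Haghifam et al. (2021) refuted the realizable $O(d)$ conjecture for *proper* learners, using classes on which proper learners cannot attain the rate $d/n$. Efficient learners can likewise need more data than unrestricted ones (Decatur et al., 1999). In such examples, (1) is large because the risk is large. In ours, the learners under consideration can attain the rate $d/n$, and (1) still cannot show it. We know of no earlier lower bound of this kind for classes of finite VC dimension.

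Hanneke and Wang (2026) obtain *evaluated* CMI $O(d)$, which counts only the losses on the supersample. Their construction uses a base learner as a black box, so it applies to our total class. For efficient learners, our result thus separates the best CMI from the best evaluated CMI.

**Tracing.** Attias et al. (2024) relate CMI lower bounds to the identification of training points in convex optimization. Voitovych et al. (2025) extend this, and observe that a VC class can be learned with only $O(d\log^2n)$ traceable points.

Our scan through levels of test points is the linear tracing method of traitor tracing, as in Boneh et al. (2006). Dwork et al. (2009) used traitor tracing to prove hardness of privacy. Bun and Zhandry (2016) gave an efficiently learnable class on which efficient learners expose a training example. Our passage to total classes uses a variant of Naor's (1991) commitments and the equivocation idea of Di Crescenzo et al. (1998).

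**Partial Classes and Compression.** Alon et al. (2021) showed that partial classes of VC dimension 1 can require compression size $(\log n)^{1-o(1)}$. Pabbaraju (2024) transferred this to multiclass learning. A compression lower bound does not by itself bound CMI from below, and our proof does not use their construction.

Our upper bound combines known ideas: boosting (Freund, 1995), its stability under resampling (da Cunha et al., 2025), and the small CMI of stable compression (Haghifam et al., 2021).

**The Core of Our Contribution.** We construct a class of VC dimension 1 in which each training example determines the label of a fresh point with probability $1/3$, and otherwise says nothing about it. Risk $\varepsilon$ should then require using $\Omega(\log(1/\varepsilon))$ examples, much as dominating a random tournament requires logarithmically many vertices (Erdős, 1963). Lemma 1 shows that this many examples can be identified from the predictions of *any* accurate learner.

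## 2 Preliminaries

**Additional Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and $c,C$ are positive absolute constants. Appendix A lists the main symbols.

### 2.1 KL divergence and Conditional Mutual Information

We use supersamples with $k\ge2$ columns, as in Haghifam et al. (2020). Let $\tilde Z\sim\mathcal D^{n\times k}$, let $S$ be independent and uniform on $[k]^n$, and draw $g\sim A|(\tilde Z_{i,S_i})_{i\le n}$. Define

$$\mathsf{CMI}^k_{\mathcal D}(A)=I(g;S\mid\tilde Z).$$

This is the smallest expected KL divergence from a prior that depends on $\tilde Z$ but not on $S$. For $k=2$ it equals $\mathsf{CMI}_{\mathcal D}(A)$. We need three known facts.

* Steinke and Zakynthinou (2020a, Theorem 5.8) prove, for losses in $[0,1]$, that
$$\mathbb E\,L(A|Z;\mathcal D)\le2\,\mathbb E\,L(A|Z;Z)+3\,\mathsf{CMI}_{\mathcal D}(A)/n. \tag{2}$$
* The Donsker–Varadhan inequality states that $\mathsf{KL}(P\|Q)\ge\mathbb E_P\phi-\log\mathbb E_Qe^\phi$ for bounded $\phi$.
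* The mean of $s$ draws from a binary population, with or without replacement, exceeds the population mean by $t$ with probability at most $e^{-2st^2}$. The same holds for the lower tail (Hoeffding, 1963).

### 2.2 The Class

The instances are a symbol $\bot$ and all triples $x=(i,u,v)$. Here $i$ is a positive integer, called the *name*, and $u,v$ are finite binary strings whose missing bits are read as 0. The *guess of $x$ about $x'=(i',u',v')$* is

$$\gamma(x,x')=u_{i'}\oplus v'_i .$$

**Definition 1.** A labelling $h$ of a finite set of triples is *admissible* if, for all distinct $x,x'$ in the set,

$$\gamma(x,x')=h(x')\quad\text{or}\quad\gamma(x',x)=h(x).$$

The partial class $\mathcal H$ consists of the admissible labellings, extended by $h(\bot)=0$. The class $\mathcal H_d$ lives on $d$ disjoint copies of the instance space, called *blocks*, and uses an arbitrary concept of $\mathcal H$ in each.

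Thus, of any two points, at least one is right about the other. This excludes one labelling of every pair, so $\mathcal H$ has VC dimension 1 and $\mathcal H_d$ has VC dimension $d$.

**Proposition 1.** *There is a consistent learner for $\mathcal H_d$ with risk at most $d/(n+1)$ whose predictions are computable in polynomial time.*

The proof is in Appendix B.1.

### 2.3 Random Tables

Fix an integer $M\ge1$ and $\xi\in(0,1)$, and put

$$\delta=\xi/M,\qquad T=\lceil18\delta^{-2}\log(5M/\xi)\rceil .$$

A *table* has $N=M+(M+1)T$ items. These are the *users* $1,\dots,M$ and disjoint sets $P_0,\dots,P_M$ of $T$ *probes* each. Data will be drawn from the users. A pair consisting of a probe $p\in P_\ell$ and a user $j\le\ell$ is called *special*.

The table is generated as follows, with independent randomness throughout.

1. Give each item $p$ a uniform label $y_p\in\{0,1\}$.
2. For each pair of distinct items, draw $(r_{pq},r_{qp})$ uniformly from $\{(1,1),(1,0),(0,1)\}$. For a special pair $(p,j)$, condition this draw on $r_{pj}=1$.
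3. Set $\Gamma_{pq}=y_q$ if $r_{pq}=1$, and $\Gamma_{pq}=1-y_q$ otherwise.
4. Choose names by a uniform bijection $\nu$ from the items to $[N]$. Choose $u^p,v^p\in\{0,1\}^N$ uniformly subject to
$$u^p_{\nu(q)}\oplus v^q_{\nu(p)}=\Gamma_{pq}\qquad(p\ne q). \tag{3}$$

Put $x_p=(\nu(p),u^p,v^p)$ and $z_p=(x_p,y_p)$. Then $\gamma(x_p,x_q)=\Gamma_{pq}$, so the labelling of the whole table is admissible.

For a classifier $g$, let $e_\ell$ be the fraction of $P_\ell$ that it misclassifies. The set of *accused* users is

$$K=\{j\in[M]:e_j>e_{j-1}+\delta\}. \tag{4}$$

Once the table is fixed, $K$ is a function of $g$ alone.

## 3 Main Development

**Lemma 1 (Main technical lemma).** *Fix $J\subseteq[M]$ and draw a random table. Let $g$ be any classifier computed from $(z_j)_{j\in J}$ and independent randomness, and put $\alpha=\mathbb E\,e_0$. Then:*

*(a) each user outside $J$ is misclassified with probability $\alpha$;*

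*(b) $\mathbb P(K\not\subseteq J)\le\xi$;*

*(c) $\displaystyle\mathbb E|K\cap J|\ge\frac12\log_2\frac1{2\alpha+4\xi}$.*

The proof is in Appendix B.2. The idea is that the error must rise from $\alpha$ on $P_0$ to $1/2$ on $P_M$. Passing from $P_{j-1}$ to $P_j$ is invisible to a learner that has not seen user $j$. For a learner that has, the step conditions on an event of probability $2/3$, so it can multiply the error only by a constant. The rise therefore needs logarithmically many steps, and each exposes a training example.

**Theorem 1.** *Let $n,d\ge1$, $k\ge2$ and $\varepsilon\in(0,1]$. If a learner for $\mathcal H_d$ has risk at most $\varepsilon$ on samples of size $n$, then some finitely supported realizable $\mathcal D$ satisfies*

$$\mathsf{CMI}^k_{\mathcal D}(A)\ge\Big(\frac d2\log_2\frac1{8\varepsilon}-2\Big)\log k .$$

*In particular, for $k=2$ we get $\mathsf{CMI}_{\mathcal D}(A)\ge\frac d2\log\frac1{8\varepsilon}-\log4$.*

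We first draw the two consequences announced in the introduction.

**Corollary 1 (Certified rates).** *For $n\ge Cd$ and every learner for $\mathcal H_d$, some realizable $\mathcal D$ satisfies*

$$\mathsf{Cert}_{\mathcal D}(A)\ge c\,\frac dn\log\frac nd .$$

*For a consistent learner this says $\mathsf{CMI}_{\mathcal D}(A)\ge c\,d\log(n/d)$.*

*Proof.* Put $\varepsilon=\sqrt{d/n}$. If $\mathsf{Cert}_{\mathcal D}(A)>\varepsilon/3$ for some realizable $\mathcal D$, we are done. Otherwise $A$ has risk at most $\varepsilon$ by (2), and we apply Theorem 1 with $k=2$. ∎

**Corollary 2 (Bounds on every supersample).** *For $n\ge Cd$, every consistent learner for $\mathcal H_d$ has*

$$\kappa(A)\ge c\,d\log^2\frac nd .$$

*Proof.* Suppose that an almost exchangeable $\pi$ gives divergence at most $\kappa$ on every realizable supersample. Put $k=\lfloor\sqrt{n/d}\rfloor$ and $m=dk$, so that $mk\le n$. Let $\star$ be the example $(\bot,0)$ in the first block.

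Define a learner $A'$ on $m$ examples. It reserves $m$ groups of $k$ positions among the $n$ input positions of $A$. It places its $i$-th example at a uniform position in group $i$, fills all other positions with $\star$, and runs $A$. This learner is consistent.

Fix a realizable $m\times k$ array $z$, and index columns and positions within groups by $\mathbb Z_k$. For $\rho\in\mathbb Z_k^m$, form a supersample $w^\rho$ of $n$ pairs. Position $s+\rho_i$ of group $i$ holds $\{z_{i,s},\star\}$, and the unreserved positions hold $\{\star,\star\}$. This supersample is realizable.

For $S\in\mathbb Z_k^m$, let $w^{\rho,S}$ select the entries $z_{i,S_i}$ and select $\star$ everywhere else. For uniform $\rho$ we have $A'|z_S=\mathbb E_\rho[A|w^{\rho,S}]$. By convexity of the KL divergence,

$$\mathsf{KL}\big(A'|z_S\,\big\|\,\mathbb E_\rho[\pi|\langle w^\rho\rangle]\big)\le\kappa\qquad\text{for every }S .$$

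The prior here does not depend on $S$. Hence $\mathsf{CMI}^k_{\mathcal D}(A')\le\kappa$ for every realizable $\mathcal D$. Padding two columns to $k$ columns with $\star$ also gives $\mathsf{CMI}_{\mathcal D}(A')\le\kappa$. By (2), $A'$ has risk at most $3\kappa/m$.

If $3\kappa/m>k^{-1/2}$, then $\kappa>d\sqrt k/3$. Otherwise Theorem 1, applied to $A'$, gives

$$\kappa\ge\Big(\frac d2\log_2\frac{\sqrt k}8-2\Big)\log k .$$

In both cases $\kappa=\Omega(d\log^2k)$ once $k$ exceeds an absolute constant. ∎

*Proof of Theorem 1.* Take $M=2n^3k^2$ and $\xi=\varepsilon/(4nd)$. Draw an independent table for each block, and call the collection $\tau$. Let $\mathcal D_\tau$ be uniform on the $dM$ labelled users. It is realizable.

Generate the supersample by drawing an $n\times k$ array of user indices independently of $\tau$. Then draw $S$ and run $A$ to obtain $g$. Let $J$ be the set of users in the training sample, and let $K$ be the union of the accused sets of the $d$ blocks. Define

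$$V=|K|\cdot\mathbb 1\{\text{the array has no repeated index, and }K\subseteq J\}.$$

Note that $0\le V\le n$.

*Step 1: many examples are identified.* Let $\bar\varepsilon$ be the expected true error of $g$, averaged also over $\tau$. Condition on the index array and on $S$. For a given block $b$, the other tables and the coins of $A$ are independent randomness. Lemma 1 therefore applies in block $b$, with some value $\alpha_b$.

At least half the users of each block lie outside $J$. Part (a) thus gives $\frac1d\sum_b\mathbb E\alpha_b\le2\bar\varepsilon$. By part (c), Jensen's inequality and $4\xi\le\varepsilon$,

$$\mathbb E|K\cap J|\ge\frac d2\log_2\frac1{4\bar\varepsilon+\varepsilon}.$$

The array has a repeated index with probability at most $(nk)^2/(2M)=1/(4n)$. By part (b), $\mathbb P(K\not\subseteq J)\le d\xi\le1/(4n)$. Outside these two events $V=|K\cap J|$, and always $|K\cap J|\le n$. So, for every learner,

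$$\mathbb E V\ge\frac d2\log_2\frac1{4\bar\varepsilon+\varepsilon}-\frac12 . \tag{5}$$

*Step 2: each identified example costs $\log k$.* Fix $\tau$, the index array and a classifier $g$. This fixes $K$. If the array has no repetitions, an independent uniform $S$ selects all of $K$ with probability at most $k^{-|K|}$. Hence $\mathbb E_S\,k^V\le2$. The same holds for arrays with repetitions, where $V=0$.

Given $\tau$ and the array, apply the Donsker–Varadhan inequality with $\phi=V\log k$ to the joint law of $(g,S)$ and the product of its marginals. Averaging over the array gives

$$\mathsf{CMI}^k_{\mathcal D_\tau}(A)\ge\mathbb E[V\mid\tau]\log k-\log2\ge\big(\mathbb E[V\mid\tau]-1\big)\log k . \tag{6}$$

By assumption $\bar\varepsilon\le\varepsilon$. Choose $\tau$ with $\mathbb E[V\mid\tau]\ge\mathbb EV$ and combine (5) and (6). ∎

### 3.1 Applications

#### 3.1.1 VC classes and efficient learners

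A learner is *efficient* if it consists of two polynomial-time algorithms. The first, which may draw uniform random integers, maps the sample to a string $w$. The second deterministically maps $(w,x)$ to a label. The learner's output is the resulting function of $x$.

We assume that there are one-way functions secure against polynomial-size circuits. By Håstad et al. (1999), there is then a polynomial-time generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose output on a uniform seed such circuits distinguish from uniform only with negligible advantage. By the usual hybrid argument, the same holds for polynomially many independent outputs.

**Theorem 2.** *Under this assumption, for every $d$ there is a total class $\mathcal F_d$ of VC dimension $d$ with the following properties.*

*(a) An efficient consistent learner has risk at most $2d/(n+1)$.*

*(b) A computationally unrestricted proper consistent learner has $\kappa(A)\le d\log2$.*

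*(c) Theorem 1 and Corollaries 1 and 2 hold for $\mathcal F_d$ and every efficient learner. The hard instances have length polynomial in $n,d,k$ and $1/\varepsilon$.*

*Proof.* **The class.** Take any admissibly labelled list of triples $(i,u,v)$, one for each name $i\in[N]$, with $u,v\in\{0,1\}^N$. Write the strings and labels, in order of name, as one bit string $\beta$. A *seal* of the list is an array $\sigma=(\sigma_{t,0},\sigma_{t,1})_t$ of strings of length $2\lambda$ such that

$$\sigma_{t,a}\in\operatorname{range}(G)\iff a=\beta_t .$$

A seal determines its list.

Instances are now binary strings, read as triples $(\sigma,x,s)$ where possible. Such an instance, with $x=(i,u,v)$, is *valid* if $s$ lists $G$-preimages of the entries of $\sigma$ that spell out $u$ and $v$ at name $i$. No preimage is supplied for the label. Validity can be checked in polynomial time. If $\sigma$ is a seal, validity forces $x$ to belong to its list.

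For a seal $\sigma$, let $f_\sigma$ give each valid instance $(\sigma,x,s)$ the label of $x$ in the list, and give all other strings the label 0. Let $\mathcal F$ consist of the zero function and all $f_\sigma$, over all $N$ and $\lambda$. Distinct concepts have no common positive point, so $\mathcal F$ has VC dimension 1. Let $\mathcal F_d$ be its product over $d$ blocks.

**(a)** Work separately in each block. If there is no positive training example, predict 0. Otherwise such an example reveals the target's seal $\sigma$. Predict 0 on instances that are invalid or carry another seal. On the rest, discard $\sigma$ and $s$ and apply the rule of Proposition 1, trained on the valid examples with seal $\sigma$.

This learner is efficient and consistent. Among $n+1$ realizable examples, it makes at most two leave-one-out mistakes per block. One can occur at a sole positive example, and one can come from the rule of Proposition 1 (Appendix B.1). Exchangeability gives the risk bound.

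**(b)** In each block, output $f_\sigma$ if a positive example carries $\sigma$, and the zero function otherwise. On a realizable supersample there are at most $2^d$ possible outputs. Use the uniform prior on them.

**(c)** Let $A$ be efficient with risk at most $\varepsilon$, and take $\lambda\ge\max\{n,d,k,1/\varepsilon\}$. Draw the tables as in the proof of Theorem 1. We compare two experiments.

In the *real* experiment, each table is sealed as follows. The entry $\sigma_{t,\beta_t}$ is the image under $G$ of a fresh uniform seed, and $\sigma_{t,1-\beta_t}$ is uniform outside the range of $G$. Each user and each probe is replaced by the valid instance built from these seeds. We run $A$ and define the true error, $K$ and $V$ as before.

The uniform distribution on the sealed users is realizable by $\mathcal F_d$, so the expected true error is at most $\varepsilon$. Once the tables, seals and seeds are fixed, $K$ is a function of $g$. Hence (6) holds, with $\tau$ now denoting all of these.

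In the *ideal* experiment, both entries of every pair are images under $G$ of independent uniform seeds. Everything else is unchanged. The collection $\omega$ of all seeds is now independent of the tables. It determines the arrays $\sigma$. It also determines, in each block, a map $\iota_\omega$ that turns any $x\in[N]\times\{0,1\}^{2N}$ into a valid instance by attaching the seeds that spell out $x$.

The ideal experiment is therefore the experiment of Theorem 1 for the following learner: draw $\omega$, apply $\iota_\omega$ to the training instances, run $A$, and return $g\circ\iota_\omega$. So (5) holds in the ideal experiment.

It remains to compare the two. Fix the tables, the index array, $S$, the coins of $A$ and the seeds of the entries $\sigma_{t,\beta_t}$. The experiments then differ only in the entries $\sigma_{t,1-\beta_t}$, whose preimages neither experiment uses. There are polynomially many of these. Each is within $2^{-\lambda}$ of uniform in total variation in the real experiment, and is pseudorandom in the ideal one.

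The true error and $V/n$ are averages of bits computed from these entries by circuits of size polynomial in $\lambda$. So, once $\lambda$ exceeds a constant depending on $A$, their expectations in the two experiments differ by at most $1/(2\lambda)$. The ideal expected error is thus at most $3\varepsilon/2$, and (5) gives

$$\mathbb E_{\rm real}V\ \ge\ \mathbb E_{\rm ideal}V-\frac12\ \ge\ \frac d2\log_2\frac1{7\varepsilon}-1 .$$

Now (6) yields the conclusion of Theorem 1.

The corollaries apply that conclusion only to $A$ and to the padded learner $A'$. For $\star$ we use the empty string with label 0. Padding to $n\le\lambda$ examples keeps the circuits polynomial in size, so both proofs carry over. ∎

**Example 1 (Multiclass learning).** With more labels, total classes need no computational assumption. Following Pabbaraju (2024), extend each $h\in\mathcal H_d$ by a label private to $h$ wherever it is undefined. He shows that this operation turns VC dimension $d$ into DS dimension at most $d$. Our hard distributions and supersamples remain realizable. Replacing nonbinary predictions by 0 increases neither errors nor KL divergences on them. Corollaries 1 and 2 therefore hold for all learners of this total multiclass class.

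#### 3.1.2 Compression Scheme Priors

The next result shows that both corollaries are tight.

**Theorem 3.** *Suppose that a partial or total class has a learner $B$ with risk at most $1/16$ on samples of size $m$. For every $n\ge2m$ it has a consistent learner $A$, efficient if $B$ is, such that for all realizable $\mathcal D$,*

$$\mathsf{CMI}_{\mathcal D}(A)\le Cm\log\frac nm,\qquad\kappa(A)\le Cm\log^2\frac nm .$$

The proof is in Appendix B.3, and its prior is a variant of the compression scheme prior of GSZ. Every partial class of VC dimension $d$ has a one-inclusion learner with risk at most $d/(m+1)$ (Haussler et al., 1994; Alon et al., 2021), so $m=16d$ suffices. For classes efficiently learnable at rate $O(d/n)$, we can take an efficient $B$ with $m=O(d)$. This completes the table in the introduction.

## 4 Conclusion and Future Work

For partial classes, and for efficient learners of total classes under one-way functions, the best realizable rate that the GSZ bound certifies in general is $\Theta((d/n)\log(n/d))$. The attainable risk is $O(d/n)$. If the KL term must be bounded on every supersample, the gap grows to a squared logarithm.

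We have not settled the conjecture of Steinke and Zakynthinou for total binary classes and unrestricted computation. We have shown that a proof of it cannot extend to partial classes. If one-way functions exist, it also cannot be an efficient transformation of an arbitrary optimal learner.

Two further questions remain. Our hard instances are longer than the sample size, and it would be interesting to obtain the same bounds with short instances. Also, the efficient learner in Theorem 2(a) is improper. We do not know whether the lower bounds can hold for a class with efficient empirical risk minimization.

## A Glossary

| Notation | Description |
|---|---|
| $\mathsf{Cert}_{\mathcal D}(A)$ | Expected empirical error plus CMI divided by $n$ |
| $\kappa(A)$ | Best KL bound valid on all realizable supersamples |
| $\mathcal H_d,\ \mathcal F_d$ | The partial class and its sealed, total version |
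| $r_{pq}$ | Indicator that item $p$ guesses the label of $q$ correctly |
| $P_\ell,\ e_\ell$ | Probes of level $\ell$, and the error of $g$ on them |
| $J,\ K$ | Training users and accused users |

## B Omitted proofs

### B.1 Proof of Proposition 1

We use an explicit form of the one-inclusion rule of Haussler et al. (1994). Predict 0 at $\bot$. For any other test point $x$, let $U$ consist of $x$ and the training triples in its block. The admissible labellings of $U$ are the solutions of a 2-SAT formula. Compute one of them, $y^U$, by a deterministic polynomial-time procedure that depends only on the set $U$. If there is none, let $y^U=0$.

If exactly one label of $x$ extends the training labels to an admissible labelling of $U$, predict that label. Otherwise predict $y^U(x)$. This rule is consistent and runs in polynomial time.

Take $n+1$ realizable examples, with labelling $y$, and leave each out in turn. Within a block, the set $U$ is the same every time. A mistake at $x$ implies that flipping $y$ at $x$ is admissible and that $y^U(x)\ne y(x)$. It also implies that $x$ occurs only once.

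Two mistaken points in one block would be shattered by $y$, its two flips and $y^U$. So there is at most one mistake per block. By exchangeability, the risk is at most $d/(n+1)$. ∎

### B.2 Proof of main technical Lemma 1

**Locality.** Each constraint in (3) involves two bits that occur in no other constraint. If only one of the two items is observed, its bit is uniform and independent of all other observed bits.

Consequently, given all the labels and all of $\Gamma$, the instances of any list of distinct items are uniform among the lists that have distinct names and the prescribed guesses about one another. The joint law of their labelled examples therefore depends only on the laws of the pairs $(r_{pq},r_{qp})$ *within the list*. We call this property locality. It remains true if we condition on some of the bits $r_{pq}$, since different pairs stay independent.

**The endpoints.** Let $p\in P_0$ and let $j\notin J$ be a user. Neither $J\cup\{p\}$ nor $J\cup\{j\}$ contains a special pair. By locality, $(z_J,z_p)$ and $(z_J,z_j)$ have the same law. This proves (a).

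Now let $p\in P_M$. For every $j\in J$ we have $r_{pj}=1$, so $\Gamma_{pj}=y_j$. The bits $r_{jp}$ are independent and uniform, so the bits $\Gamma_{jp}$ are uniform and independent of the labels. Thus $y_p$ is independent of $y_J$ and the guesses within $J\cup\{p\}$, taken together. It follows that $y_p$ is independent of $(z_J,x_p)$, and

$$\mathbb E\,e_M=\tfrac12 . \tag{7}$$

**Comparing two sets of probes.** Write $\operatorname{err}(U)$ for the fraction of a set $U$ of probes that $g$ misclassifies. Suppose that $U$ is the disjoint union of $U_1$ and $U_2$, each of size at least $T/2$. Suppose also that the law of $(z_J,(z_p)_{p\in U})$ is invariant under permutations of $U$.

Then the error indicators on $U$ are exchangeable. Given their sum, those on $U_1$ form a sample without replacement, and so do those on $U_2$. Compare both means with $\operatorname{err}(U)$, using Hoeffding's inequality at deviation $\delta/2$. This gives

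$$\mathbb P\big(|\operatorname{err}(U_1)-\operatorname{err}(U_2)|>\delta\big)\le4e^{-T\delta^2/4}. \tag{8}$$

**A step at a user $j\notin J$.** All probes in $P_{j-1}\cup P_j$ form special pairs with the same members of $J$, namely those smaller than $j$. No pair of probes is special. By locality, (8) applies to $P_{j-1}$ and $P_j$. So, except with probability $4e^{-T\delta^2/4}$,

$$e_j\le e_{j-1}+\delta . \tag{9}$$

**A step at a user $j\in J$.** Let $Q=\{p\in P_{j-1}:r_{pj}=1\}$. Its size is binomial with parameters $T$ and $2/3$, so $\mathbb P(|Q|<T/2)\le e^{-T/18}$.

Condition on any value of $Q$ with $|Q|\ge T/2$. For $p\in Q$, the pair $(r_{pj},r_{jp})$ now has the law of a special pair. By locality, (8) applies to $Q$ and $P_j$ under this conditioning. Moreover, $\operatorname{err}(Q)\le Te_{j-1}/|Q|\le2e_{j-1}$. So, except with probability $4e^{-T\delta^2/4}+e^{-T/18}$,

$$e_j\le2e_{j-1}+\delta . \tag{10}$$

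**Counting the accusations.** Let $\mathcal E$ be the event that (9) holds for all $j\notin J$ and (10) holds for all $j\in J$. By the choice of $T$,

$$\mathbb P(\mathcal E^c)\le5Me^{-T\delta^2/18}\le\xi .$$

On $\mathcal E$, (9) and (4) give $K\subseteq J$. This proves (b).

On $\mathcal E$, inequality (10) holds for every $j\in K$. Inequality (9) holds for every $j\notin K$, by the definition of $K$. Iterating over $j=1,\dots,M$ gives $e_M\le2^{|K|}(e_0+M\delta)$ on $\mathcal E$. Put $e'=e_0+\xi+\mathbb 1_{\mathcal E^c}$. Since $M\delta=\xi$ and $e_M\le1$, we always have

$$e_M\le2^{|K\cap J|}\,e' .$$

Using $0\le e_M\le1$ once more, with $0\log0=0$,

$$|K\cap J|\ \ge\ e_M\,|K\cap J|\ \ge\ e_M\log_2\frac{e_M}{e'} .$$

The function $(a,b)\mapsto a\log_2(a/b)$ is jointly convex, and $\mathbb E e'\le\alpha+2\xi$. By Jensen's inequality and (7),

$$\mathbb E|K\cap J|\ \ge\ \frac12\log_2\frac{1/2}{\alpha+2\xi}.$$

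This is (c). ∎

### B.3 Proof of Theorem 3

**The learner.** Run $R=\lceil\log_2(n/m)\rceil$ rounds. In each round, an example has weight $9^a$, where $a$ is the number of earlier classifiers that misclassify it. Draw $m$ training examples independently in proportion to their weights, and run $B$ on them. At the end, take the majority vote of the $R$ classifiers, with ties broken as 0. Correct it at the training points that it misclassifies.

This learner is consistent, and it is efficient if $B$ is. Fix a realizable sample. Each weighted distribution on it is realizable, so each round multiplies the expected total weight by at most $1+8/16=3/2$. A point misclassified by the vote has final weight at least $3^R$. The expected number of misclassified training positions is therefore at most $n2^{-R}\le m$.

**The CMI bound.** Fix a realizable supersample. For each of the $Rm$ draws, give each of its $2n$ cells an independent standard exponential variable. Selecting the training cell that minimizes this variable divided by its weight implements the draw. Condition on all these variables and on the coins of $B$. They are independent of $S$, so this conditioning cannot decrease the mutual information.

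The learner is now a decision tree that reads bits of $S$. For each draw, it inspects cells in increasing order of the ratio until it finds a training cell. At the end, it inspects all cells misclassified by the vote.

Whenever an inspection needs an unread bit of $S$, it finds a training cell with conditional probability $1/2$. The expected number of such successes is at most $Rm+m$. The expected number of bits read is therefore at most $2(R+1)m$. The entropy of the leaf is $\log2$ times that expectation, and the leaf determines the output. Hence

$$\mathsf{CMI}_{\mathcal D}(A)\le2(R+1)m\log2 .$$

**The bound on $\kappa$.** Record the multiset drawn and the classifier obtained in each round, followed by the set of corrected examples. Given the multiset of a round, the order of its draws is uniform.

Define a prior on these records using only the set of examples in the supersample. In each round it chooses a uniform multiset of size $m$ from that set and runs $B$ on it in random order. It then chooses a correction set, giving each set of size $j$ probability at least $2^{-j-1}\big/\binom{2n}{j}$. The induced prior on classifiers is almost exchangeable.

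Let $j$ be the number of examples that the learner corrects. By the chain rule and data processing, the KL divergence is at most

$$R\log\binom{2n+m}{m}+\mathbb E\Big[(j+1)\log2+j\log\frac{2en}{j}\Big].$$

The expression in brackets is concave and increasing on $[0,2n]$, and $\mathbb Ej\le m$ for every realizable training sample. The total is $O(m\log^2(n/m))$. ∎
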